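# How Much Can a Representation Model Help Federated Learning? A Near-Tight Memory–Accuracy Trade-off for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—The pFedMo algorithm mixes worker models and momenta with checkpoints of a representation model trained at the aggregator. We ask how much any such scheme can gain. Let the losses be convex and $\beta$-smooth with gradient diversity $\delta$. There are $K$ aggregations with period $\tau$, each checkpoint is seen once, and one of the first $K/2$ checkpoints lies within distance $D$ of a minimizer. For algorithms that form linear combinations and keep $m\le K$ vectors across aggregations, we prove that the worst-case error is
$$\Omega\Big(\frac{\beta D^2}{m^2\tau^2}+\min\Big\{\frac{\beta D^2}{m^2},\frac{\delta D}{m}\Big\}\Big).$$
Memory thus replaces the number of rounds in the convergence rate. Since pFedMo has $m=2$, no score function gives it a guarantee in terms of $\beta,\delta,D$ that vanishes as $K$ grows with $\tau$ fixed. For $K\ge600m$ and large dimension $d$, the bound extends to arbitrary randomized algorithms with $md$ bits of memory and bounded queries. For $\tau\ge2$ and known parameters, we match the bound for stored vectors up to a factor $O(\log^2(2m))$, and up to a constant when $\delta=0$ or $\delta\ge\beta D/m$.

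**Index Terms**—Federated learning, Momentum, Lower bounds, Memory complexity

## 1 Introduction

Federated Learning (FL) [2] trains a model on data that stay with the workers. Communication is expensive, and heterogeneous data limit the value of local training. An aggregator that owns public data has a further resource: it can train a model of its own and use it as a guide.

Fu, Yang, Hu and Bao [1] develop this idea in pFedMo. At each aggregation, a score determines how much of the aggregator's *representation model* and its momentum each worker receives. Their experiments report large gains. Their convergence bound [1, Theorem 3], however, grows with the weight given to the representation model, so it does not quantify a benefit.

A natural improvement would reward a good representation model. Suppose that it passes within distance $D$ of a minimizer during the first half of training, although it may drift away later. With identical workers, Nesterov's method [3] started at that checkpoint has error $O(\beta D^2/T^2)$, where $T=K\tau$. Can a well-designed score achieve this without being told which checkpoint is good?

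We show that the answer depends on how many vectors survive an aggregation. Define
$$\mathcal E(m)=\frac{\beta D^2}{m^2\tau^2}+\min\Big\{\frac{\beta D^2}{m^2},\frac{\delta D}{m}\Big\}.\tag{1}$$
For smooth convex losses and checkpoints that are seen once, our contributions are the following.

- Every algorithm that forms linear combinations and keeps $m\le K/6$ vectors has worst-case error $\Omega(\mathcal E(m))$. This holds for *every* trajectory of linearly independent checkpoints and momenta, once $D$ is small enough.
- For $K\ge600m$ and large $d$, the same order holds for arbitrary randomized algorithms with $md$ bits and bounded queries, on a worst-case trajectory.
- For $\tau\ge2$ and known $\beta,\delta,D$, we attain $\mathcal E(\min\{m,K\})$ with $m$ vectors, up to a squared logarithm.

Section 2 reviews related work. Section 3 gives the model and the algorithm, and Section 4 gives the hard instances and the theorems. Section 5 applies them to pFedMo, and Section 6 concludes. Proofs are in the appendices.

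## 2 Related Work

### 2.1 Lower Bounds in Federated Learning

Arjevani and Shamir [4] bound the number of rounds by splitting a chain of coordinates between two workers. Related bounds cover heterogeneous stochastic problems [5] and Lipschitz losses [6]. These optimization errors vanish as $K$ grows, whereas our bound is independent of $K$.

Our construction borrows the split chain from [4], flat regions and random rotations from [13], and smoothed maxima with decreasing offsets from [14]. The final counting step follows the idea of the indexing problem in one-way communication [15]. The additional difficulty is to make a single convex loss conceal which checkpoint is good, and then prevent its gradients from restoring a discarded checkpoint.

### 2.2 Warm Starts and Memory

Portfolios of predictions are studied in [8]. Srinivas and Blum [7] compete with $k$ stored warm starts of a black-box solver at a factor $O(k)$ in running time. Pan et al. [12] study the memory cost of accelerating parametric optimization. Hallak [11] shows that discarding one oracle record can worsen the best remaining guarantee by an arbitrarily large factor.

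Memory–query trade-offs for nonsmooth convex optimization [9], [10] address accuracies that shrink with the dimension. Our bounds hold at fixed accuracy in arbitrarily large dimension, where two vectors ordinarily suffice for the optimal rate. We know of no published memory–accuracy trade-off for a stream of checkpoints in this setting.

Our algorithm combines the personalized objective of [16], inexact proximal steps [17], step weights fitted to the observed oracle answer as in [18], and exponential weights [19].

## 3 Algorithm Design

### 3.1 Problem Formulation

There are $N$ workers with losses $F_i:\mathbb R^d\to\mathbb R$ and positive weights $p_i$ summing to one. The goal is to minimize $F=\sum_ip_iF_i$, whose minimum is $F^*$. Training starts at $0$ and has $K\ge2$ intervals. In each interval, every worker makes $\tau$ adaptive queries for the exact value and gradient of its own loss.

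Interval $k$ ends with aggregation $k$. All information is first pooled and compressed into a state. The checkpoint $h_k$ of the representation model is then *released*, possibly with its momentum vector. It is not released again.

**Definition 1.** An *$m$-vector algorithm* has states $V_k$, which are subspaces of dimension at most $m$, with $V_0=\{0\}$. Let $V_k^+$ be the span of $V_k$ and the vectors released at aggregation $k$, with $V_0^+=\{0\}$.

- A query in interval $k+1$ lies in the span of $V_k^+$ and that worker's earlier gradients in the interval.
- $V_{k+1}$ lies in the span of $V_k^+$ and all gradients of the interval.
- The output $\hat x$ lies in $V_K^+$.

Every choice may be an arbitrary randomized function of the entire history and of fixed side information, such as a test batch.

**Definition 2.** An *$M$-bit algorithm* has as its state a string of $M$ bits. A worker's query is any function of the latest state, the latest release, that worker's answers in the interval, and a shared random seed. The next state is any function of these data from all workers. The output is a function of the last state, the last release and the seed.

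**TABLE 1: Key Notations**

| Symbol | Meaning |
|---|---|
| $\tau,\ K,\ T=K\tau$ | aggregation period, number of aggregations, number of iterations |
| $\beta,\ \delta$ | smoothness and gradient diversity |
| $h_k$ | checkpoint released at aggregation $k$ |
| $D$ | bound on the distance from a good checkpoint to a minimizer |
| $m,\ \bar m=\min\{m,K\}$ | memory and effective memory |

### 3.2 A Matching Algorithm

Let $\tau\ge2$. The algorithm processes checkpoints in blocks of size $n$, keeping one momentum vector for each checkpoint in the current block.

#### 3.2.1 Worker Update

A *probe* at $x$ returns an affine function $\ell$ with slope $g$, a point $y'$ and a value $v'$. Put $Q=1+\lceil\log_9n\rceil$ if $\delta>0$, and $Q=1$ otherwise.

If $\tau<50Q$ or $\delta\ge\beta D/n$, set $\lambda=1/\beta$. All workers query $x$, and
$$g=\nabla F(x),\quad \ell(z)=F(x)+\langle g,z-x\rangle,\quad y'=x-\lambda g,\quad v'=F(x)-\tfrac\lambda2\|g\|^2.\tag{2}$$

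Otherwise set $\lambda=\min\{\tau^2/(2500\beta Q^2),\,D/(\delta n)\}$, where the second entry is infinite if $\delta=0$. Starting at $x$, worker $i$ runs $Q$ cycles on $F_i(\cdot)+\|\cdot-x\|^2/(2\lambda)$. A cycle consists of $\lceil3\sqrt{1+\lambda\beta}\rceil$ steps of Nesterov's method, followed by as many steps of OGM-G [20]. Let $y_i$ be the result and $g_i=\nabla F_i(y_i)$. Set $g=\sum_ip_ig_i$, $y'=\sum_ip_iy_i$, and
$$\begin{aligned}\ell(z)&=\sum_ip_i\Big[F_i(y_i)+\langle g_i,z-y_i\rangle-\tfrac\lambda2\|g_i-g\|^2\Big],\\ v'&=\sum_ip_i\Big[F_i(y_i)+\tfrac1{2\lambda}\|y_i-y'\|^2\Big].\end{aligned}\tag{3}$$

#### 3.2.2 Score Function

Algorithm 1 handles $n/2$ checkpoints. The score $S_j$ records the progress made on behalf of checkpoint $j$, and checkpoints with low scores get more weight in the next probe. We multiply all losses by $\lambda$, so that $\lambda=1$, and use the convention $0\cdot\infty=0$.

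**Algorithm 1** (input: checkpoints $z_1,\dots,z_{n/2}$; output: a pair $(y,v)$)

Set $\Theta=\sqrt{2n}$, $b=\lceil4\Theta\ln n\rceil$, $A=0$, $y=0$ and $v=\infty$. Run $\lfloor n/(2b)\rfloor$ stages. A stage sets $a=(1+\sqrt{1+4A})/2$ and all $S_j=0$, then repeats the following until $b$ probes are accepted.

1. Take probability weights $w_j\propto e^{-S_j/\Theta}$ on the remaining indices.
2. Probe $x=(1-1/a)y+(1/a)\sum_jw_jz_j$.
3. Set $\Delta=\max\{v-v',0\}$. If $v'<v$, set $(y,v)=(y',v')$. If $g=0$, stop.
4. Set $\Pi=A\Delta+a^2D^2/n^3$. For each remaining $j$, let $a_j>0$ solve
$$\tfrac12a_j^2\|g\|^2-a_j(\ell(z_j)-v)=\Pi+D^2/n.\tag{4}$$
5. If some indices have $a_j\|g\|>4D$, delete them, and stop if none remain. Otherwise *accept*: set $z_j\leftarrow z_j-a_jg$ and $S_j\leftarrow S_j+\min\{a_j/a,\Theta\}$ for all remaining $j$.

At the end of the stage, set $A\leftarrow A+ab/4$.

#### 3.2.3 Aggregator Update

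Let $n$ be the largest even integer at most $\min\{(m-3)/2,K/4\}$, and let $n_0$ be a large universal constant.

If $n\ge n_0$, the aggregator processes the first $\lceil K/(2n)\rceil$ blocks of $n$ checkpoints. When a block is complete, it runs two copies of Algorithm 1, one on each half, during the next $n$ intervals. Meanwhile it buffers the next block.

If $n<n_0$, it resets $n=1$ and simply probes each checkpoint. In both cases it outputs the returned point with the smallest value.

## 4 Theoretical Results

### 4.1 Preliminaries

**Assumption 1.** Each $F_i$ is convex and $\beta$-smooth.

**Assumption 2.** $\|\nabla F_i(x)-\nabla F(x)\|\le\delta$ for all $x$ and $i$.

**Assumption 3.** There are a minimizer $x^*$ of $F$ and an index $s\le K/2$ with $\|h_s-x^*\|\le D$.

The lower bounds hold for every even $N$ with equal weights. Their losses are also Lipschitz, so they satisfy all three standing assumptions of [1]. We write $C$ for universal positive constants.

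### 4.2 Hard Instances and the Virtual Run

We construct $n\ge3$ instances, where $K\ge2n$ and checkpoint $h_s$ is good in instance $s$. Here $n$ is unrelated to the block size above. We take $\beta=2$, since rescaling the losses gives the general case.

**Coordinates.** Let $\mathbf 1_j$ be the $j$th basis vector of $\mathbb R^n$. Suppose that a matrix $U$, with rows in the span of the released vectors, satisfies $Uh_j=\mathbf 1_j$ for $j\le n$ and annihilates everything released after aggregation $n$. Such a matrix exists if the released vectors are linearly independent. Put
$$R=2\max_{j\le n}\|h_j\|,\quad \sigma=8R\|U\|^2\sqrt T,\quad \kappa=\frac1{8(T+2)},\quad D_0=\frac\kappa\sigma,\tag{5}$$
and assume $D\le D_0$.

Choose vectors $e_1,\dots,e_J$ and $n\times d$ matrices $E_1,\dots,E_{T+1}$. These vectors and all the matrix rows together form an orthonormal set, orthogonal to the released vectors. Write $\xi_j(x)=\langle e_j,x\rangle$.

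**The chain.** Put $\alpha=D/(2J^{3/2})$. For $0<c\le\alpha/8$, let $H$ vanish on $(-\infty,\alpha/2]$, with $H'$ rising linearly from $0$ to $c$ on $[\alpha/2,\alpha]$ and equal to $c$ afterwards. The *links* are
$$\phi_1=-c\,\xi_1,\qquad\phi_j=H(\xi_{j-1}-\xi_j)\quad(2\le j\le J).$$
We use two layouts.

- *Shared:* $J=(n+1)\tau$ and $c=\alpha/8$. Every worker has $\Phi_i=\sum_j\phi_j$.
- *Split* (for $\delta>0$): $J=n+2$ and $c=\min\{\alpha/8,\delta/(2\sqrt J)\}$. Half the workers have $\Phi_i=2\sum_{j\text{ odd}}\phi_j$, and the others have $\Phi_i=2\sum_{j\text{ even}}\phi_j$.

Let $r=J\alpha/6$ and $\varepsilon=cr$. In the two layouts, respectively,
$$\varepsilon=\frac{D^2}{192J^2},\qquad\varepsilon=\min\Big\{\frac{D^2}{192J^2},\frac{\delta D}{24J}\Big\}.\tag{6}$$

**The penalty.** On $\mathbb R^n$, define $q_0(u)=2\|u\|-2$ and $q_s(u)=\max\{q_0(u),\|u-\mathbf 1_s\|\}$ for $1\le s\le n$. For $0\le s\le n$, let
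$$B_s^t(x)=\max\Big\{0,\ \frac{\|x\|}R-1,\ \max_{1\le t'\le t}\big[q_s((U+\sigma E_{t'})x)-t'\kappa\big]\Big\}.$$
For $s\ge1$, let
$$\psi_0^t=\max\{0,B_0^t-4\},\qquad\psi_s^t=\max\{\psi_0^t,\ B_s^t-5+\xi_J/r\}.$$
With the Moreau envelope $\mathsf M[f](x)=\min_z\{f(z)+\frac12\|z-x\|^2\}$, instance $s$ is
$$F_i=\Phi_i+\mathsf M[\varepsilon\psi_s^{T+1}].\tag{7}$$

The index $s$ becomes visible only after the chain has been traversed, and by then $n$ checkpoints have passed. Later gradients contain the rows of $U$ only in combination with the much larger rows of $\sigma E_t$.

**Lemma 1.** Instance $s$ satisfies Assumptions 1–3. For every $x$ there is $\tilde x$ with $\|\tilde x-x\|\le2c$ and $F(x)-F^*\ge\varepsilon B_s^{T+1}(\tilde x)$.

*Proof.* See Appendix A. □

**The virtual run.** Consider a query at iteration $t$ in interval $k$. The virtual run answers it from a truncated loss.

- If $k\le n+1$, it uses $\mathsf M[\varepsilon\psi_0^t]$ plus the worker's links of index at most $t$ (shared) or at most $k$ (split).
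- If $k>n+1$, it uses $\Phi_i+\mathsf M[\varepsilon\psi_s^t]$.

The *hidden directions* of the query are the rows of all $E_{t'}$ with $t'\ge t$. When $k\le n+1$, they also include the $e_j$ with $j>j_0$. In the shared layout, $j_0=t-1$. In the split layout, $j_0=k$ for holders of link $k$, and $j_0=k-1$ for the others. The hidden directions of the output are the rows of $E_{T+1}$.

A query or output is *blind* if its projection onto its hidden directions has norm at most $c$. Let $W$ be the span of all $e_j$, the rows of $U+\sigma E_t$ for $t\le T$, and everything released after aggregation $n$. Let $P_\perp$ be the orthogonal projection onto $W^\perp$.

**Lemma 2.** At a blind query, the real and virtual answers agree. If a blind output has $F(\hat x)-F^*<\varepsilon/8$ in instance $s$, then
$$\|\hat x\|\le2R,\qquad\|UP_\perp\hat x-\mathbf 1_s\|\le\tfrac12.\tag{8}$$

*Proof.* See Appendix A. □

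### 4.3 Convergence Limits

**Theorem 1.** Let $m\ge1$, $K\ge6m$ and $d\ge2K+(3m+1)(T+2)$. Fix any trajectory whose released vectors are linearly independent. Let $0<D\le D_0$, with $D_0$ from (5) for $n=3m$. For every $m$-vector algorithm, there are losses satisfying Assumptions 1–3 with
$$\mathbb E\,F(\hat x)-F^*\ge\mathcal E(m)/C.$$

*Proof.* See Appendix B. □

The next theorem also covers sketching, quantization and coordinate-wise updates.

**Theorem 2.** Let $m\ge1$, $K\ge600m$, $\Lambda\ge2$ and $0<D\le1/(128(T+2)\sqrt T)$. Let $d$ be sufficiently large in terms of the other parameters. Consider any $md$-bit algorithm whose queries and output have norm at most $\Lambda$. There are checkpoints in the unit ball and losses satisfying Assumptions 1–3 with $\mathbb E\,F(\hat x)-F^*\ge\mathcal E(m)/C$.

*Proof.* See Appendix B. □

**Theorem 3.** Suppose Assumptions 1–3 hold, $\tau\ge2$, and $\beta,\delta,D,K$ are known. The method of Section 3.2 is a deterministic $m$-vector algorithm, and
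$$F(\hat x)-F^*\le C\Big(\frac{\beta D^2\ln^2(2\bar m)}{\bar m^2\tau^2}+\min\Big\{\frac{\beta D^2}{\bar m^2},\frac{\delta D}{\bar m}\Big\}\Big).$$
The logarithm can be omitted if $\delta=0$ or $\delta\ge\beta D/\bar m$.

*Proof.* See Appendix C. □

**Theorem 4.** Let $\tau,K\ge2$, $m\ge1$ and $D>0$. Consider the minimax expected error of $m$-vector algorithms over all dimensions, worker sets, trajectories and losses satisfying Assumptions 1–3. It lies between $\mathcal E(\bar m)/C$ and $C\ln^2(2\bar m)\,\mathcal E(\bar m)$. It is $\Theta(\mathcal E(\bar m))$ if $\delta=0$ or $\delta\ge\beta D/\bar m$.

*Proof.* See Appendix D. □

## 5 Consequences for pFedMo

By [1, (11)–(12)], every personalized model and momentum is a linear combination of the average model, the average momentum and the two released vectors. Hence pFedMo is a $2$-vector algorithm for every number of workers.

The independence hypothesis of Theorem 1 holds for ordinary representation models. Train one from $0$ by [1, (6)–(7)], with momentum factor $\gamma>0$ and $\tau\ge2$, on a convex quadratic $\frac12x^\top Gx-u^\top x$. Assume that $u,Gu,\dots,G^{T-1}u$ are independent, which is generic for $d\ge T$. By induction, $y_r^t$ is a polynomial in $G$ of degree exactly $t-1$ applied to $u$. Also, $\operatorname{span}\{x_r^t,y_r^t\}=\operatorname{span}\{y_r^t,y_r^{t-1}\}$. The released vectors are therefore independent.

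**Effects of the score.** On this trajectory, for $K\ge12$ and $D\le D_0$, pFedMo has worst-case error
$$\Omega\big(\beta D^2/\tau^2+\min\{\beta D^2,\delta D\}\big).$$
This holds for every score function, temperature, worker learning rate and worker momentum factor. Probing each checkpoint once and keeping the best result already achieves this order.

**Effects of $m$.** With identical workers and $\tau\ge2$, the rate $O(\beta D^2/T^2)$ is achievable exactly when $m=\Omega(K)$.

**Effects of $\tau$ and $\delta$.** With identical workers, the error depends on $\bar m\tau$, so longer periods can replace memory. When $\delta\ge\beta D/\bar m$, the error is $\Theta(\beta D^2/\bar m^2)$ for every $\tau\ge2$.

**Scope.** The hard instances depend on $T$, and their minimizers are much farther than $D$ from the initial point. They do not contradict convergence bounds with instance-dependent constants. We assume no statistical relation between public and private data, and we do not allow the representation model's training to be replayed. The upper bound stores real vectors and has large constants. We do not prove a matching upper bound in bits.

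## 6 Conclusion

For smooth convex losses and algorithms that form linear combinations, we have determined the worst-case value of a stream of checkpoints up to a squared logarithm. Keeping $m\le K$ vectors gives essentially the guarantee of $m$ rounds started from the good checkpoint. Improving pFedMo's guarantee in this model by more than a constant factor requires more memory, whatever score is used.

## Appendix A: Proofs of Lemmas 1 and 2

Since $Uh_1=\mathbf 1_1$, we have $R\|U\|\ge2$, and so $\sigma\ge16\|U\|\ge32/R$. Together with $D\le\kappa/\sigma$, $J\ge3$ and $c\le\alpha/8$, this gives
$$D\le R/32,\qquad3\sigma r\le1,\qquad12\sigma c\le\kappa,\qquad c\le r/4.\tag{9}$$
Each $q_s$ is convex and $2$-Lipschitz. Thus $B_s^t$ is convex and $3\sigma$-Lipschitz, and $\varepsilon\psi_s^t$ is convex and $2c$-Lipschitz.

For a convex $2c$-Lipschitz function $f$, the envelope $\mathsf M[f]$ is convex and $1$-smooth. Its minimizing point $\tilde x$ satisfies $\nabla\mathsf M[f](x)=x-\tilde x\in\partial f(\tilde x)$, so $\|x-\tilde x\|\le2c$. Consequently, two such functions that agree on the ball of radius $2c$ about $x$ have the same envelope value and gradient at $x$.

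**Proof of Lemma 1.** The function $H$ is convex and $(2c/\alpha)$-smooth. In either layout, $\Phi_i$ is therefore convex with smoothness at most $8c/\alpha\le1$. This proves Assumption 1.

In the shared layout, $F_i=F$. In the split layout, each of the $J$ chain coordinates of $\nabla F_i-\nabla F$ has magnitude at most $2c$, and $2c\sqrt J\le\delta$. This proves Assumption 2.

We have $H(u)\ge c(u-3\alpha/4)$, with equality at $u=\alpha$. Summing over the links gives
$$\textstyle\sum_j\phi_j(x)\ge-c\,\xi_J(x)-\frac34c\alpha(J-1).\tag{10}$$
The last entry of $\psi_s^{T+1}$ and the inequality $\frac12u^2-cu\ge-\frac12c^2$ give
$$\mathsf M[\varepsilon\psi_s^{T+1}](x)\ge c\,\xi_J(x)-5\varepsilon-\tfrac12c^2+\varepsilon B_s^{T+1}(\tilde x).\tag{11}$$

Let $x^*=h_s+\alpha\sum_j(2J-j)e_j$. Then $\|x^*-h_s\|\le D$, and (10) is an equality at $x^*$. At $z=x^*-ce_J$, we have $B_s^{T+1}(z)=B_0^{T+1}(z)=0$ and $\xi_J(z)/r=6-c/r\ge5$. Using $z$ in the envelope bounds its value at $x^*$ by $c\,\xi_J(x^*)-5\varepsilon-\frac12c^2$.

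Adding (10) and (11) now gives $F(x)-F(x^*)\ge\varepsilon B_s^{T+1}(\tilde x)\ge0$. In particular, $x^*$ is a minimizer. □

**Proof of Lemma 2.** Let $x$ be blind at iteration $t$, and let $\|z-x\|\le2c$. For $t'\ge t$ we have $\|E_{t'}z\|\le3c$. By (9), for every $0\le s\le n$,
$$|q_s((U+\sigma E_{t'})z)-q_s(Uz)|\le\kappa/2.\tag{12}$$
So the entry with index $t$ dominates all later entries, and $\psi_s^{T+1}(z)=\psi_s^t(z)$. This proves agreement when $k>n+1$.

If $\|u-\mathbf 1_s\|>4$, then $\|u\|>3$ and $q_0(u)\ge\|u\|+1\ge\|u-\mathbf 1_s\|$. Hence $\max\{4,B_s^t\}=\max\{4,B_0^t\}$ everywhere.

When $k\le n+1$, the direction $e_J$ is hidden, so $\xi_J(z)/r\le3c/r\le1$. It follows that $\psi_s^t(z)=\psi_0^t(z)$. Each omitted link of the worker involves two hidden coordinates, whose difference is at most $2c<\alpha/2$. Such a link has zero value and gradient. This proves agreement in the remaining case.

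For the output, Lemma 1 gives $\tilde x$ with $B_s^{T+1}(\tilde x)<1/8$. Thus $\|\tilde x\|\le9R/8$ and $\|\hat x\|\le2R$. By (12) with $t'=T+1$,
$$\|U\hat x-\mathbf 1_s\|\le\tfrac18+(T+1)\kappa+\tfrac\kappa2+2c\|U\|\le\tfrac14.$$

Any $w\in W$ can be written as $w_0+\sum_{t\le T}(U+\sigma E_t)^\top u_t$, where $U$ and all $E_t$ annihilate $w_0$. Then $E_tw=\sigma u_t$ and $Uw=UU^\top\sum_tu_t$. By Cauchy–Schwarz,
$$\|Uw\|\le\|U\|^2\sqrt T\,\|w\|/\sigma=\|w\|/(8R).$$
Applying this to $w=\hat x-P_\perp\hat x$ proves (8). □

## Appendix B: Proofs of Theorems 1 and 2

In each layout, we show that the error is at least $\varepsilon/8$ with probability at least $1/2$, for uniformly random $s$. Some fixed instance then has expected error at least $\varepsilon/16$. Since $n=O(m)$, the layout with the larger value in (6) gives the claimed bound.

**Proof of Theorem 1.** Take $n=3m$ and fix the random seed.

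A virtual gradient at $x$ in iteration $t$ lies in the span of $x$, the rows of $U+\sigma E_{t'}$ for $t'\le t$, and the $e_j$ that occur in the truncated loss. To see this, note that the envelope gradient has the form $g=u+\nu\tilde x$. Here $u$ lies in the span of those rows and vectors, and $\nu\ge0$ comes from the norm term. Substituting $\tilde x=x-g$ gives $g=(u+\nu x)/(1+\nu)$.

By induction, every virtual query and the output are orthogonal to their hidden directions. In the split layout, this uses the fact that holders of link $k$ do not hold link $k+1$, and that the other workers receive $e_k$ only at aggregation $k$. By Lemma 2, the real and virtual runs coincide.

The virtual answers through interval $n+1$ do not depend on $s$, so neither does $V_{n+1}$. Each later gradient at $x$ lies in $\operatorname{span}\{x\}+W$. Hence $\hat x\in V_{n+1}+W$.

Let $Y=UP_\perp V_{n+1}$, and let $P_Y$ be the projection onto $Y$. By (8), error below $\varepsilon/8$ in instance $s$ requires $\|P_Y\mathbf 1_s\|^2\ge3/4$. On the other hand,
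$$\textstyle\sum_s\|P_Y\mathbf 1_s\|^2=\dim Y\le m.$$
So this happens for at most $4m/3$ of the $3m$ indices. □

**Proof of Theorem 2.** Take $n=300m$. Let $h_1,\dots,h_n$ be orthonormal and form the rows of $U$, and let all other released vectors be zero. Then $R=2$, $\|U\|=1$ and $D\le D_0$. Fix the seed and rotate the entire construction by a Haar-random orthogonal matrix $O$.

*The two runs agree.* A virtual query depends on $O$ only through its restriction to a subspace orthogonal to the query's hidden directions. This subspace is spanned by the checkpoints and the directions in the truncated losses whose answers were available to the worker. Its dimension is bounded independently of $d$.

Given that restriction, the rotated hidden directions form a uniformly random orthonormal set in the orthogonal complement. The query's expected squared projection onto them is therefore $O(\Lambda^2/d)$, with a constant independent of $d$. The same holds for the output. By Markov's inequality and a union bound, all $NT+1$ points are blind with probability $1-o(1)$ as $d\to\infty$. On this event, the two runs agree by Lemma 2.

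*One state serves few indices.* For each $j$, consider the block spanned by $h_j$ and the $j$th rows of all $E_t$. These blocks are mutually orthogonal, and $W$ is the direct sum of $\operatorname{span}\{e_1,\dots,e_J\}$ and one subspace of each block. Also $h_j\notin W$. Thus the vectors $P_\perp h_s$ are nonzero and orthogonal. Let $o_s$ be their normalizations. After rotation, (8) implies
$$\langle\hat x,Oo_s\rangle\ge\tfrac12\ge\|\hat x\|/8.\tag{13}$$

Condition on $O|_W$. After interval $n+1$, the virtual losses depend only on $O|_W$ and $s$. So each possible state at aggregation $n+1$ determines an output $\hat x_s$ for every $s$. Meanwhile, $(Oo_s)_s$ is a uniformly random orthonormal set in $(OW)^\perp$.

A uniform unit vector in dimension $d'$ has inner product at least $1/8$ with a fixed unit vector with probability at most $e^{-d'/128}$ [21]. Reveal the $Oo_s$ one at a time, noting that $d'\ge0.9d$ for large $d$. A union bound over states and index sets shows that some state satisfies (13) for $100m$ indices with probability at most
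$$2^{md}\,2^n\,e^{-90md/128}=o(1),$$
because $90/128>\ln2$.

The virtual state at aggregation $n+1$ does not depend on $s$. Hence the probability of error below $\varepsilon/8$ is at most $1/3+o(1)\le1/2$. □

## Appendix C: Proof of Theorem 3

### C.1 Probes

We show that a probe uses at most $\lfloor\tau/2\rfloor$ queries per worker. We also show that there is a function $P$, with $F-D^2/(2\lambda n^2)\le P\le F$, for which every probe satisfies
$$\ell\le P,\qquad v'\ge P(y'),\qquad\ell(x)-v'\ge\frac\lambda2\|g\|^2-\frac{D^2}{\lambda n^3}.\tag{14}$$

For (2), take $P=F$ and use convexity and smoothness. For (3), take
$$P(z)=\min\Big\{\sum_ip_i\Big[F_i(u_i)+\frac{\|u_i-z\|^2}{2\lambda}\Big]:\ \sum_ip_iu_i=z\Big\}.$$
Choosing $u_i=z$ gives $P\le F$, and choosing $u_i=y_i$ gives $v'\ge P(y')$.

Linearize each $F_i$ at $z$, use $\sum_ip_i(u_i-z)=0$, and complete the square. This gives $P\ge F-\lambda\delta^2/2$, which suffices because $\lambda\delta\le D/n$. Linearizing at $y_i$ instead gives $\ell\le P$.

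With $r_i=y_i+\lambda g_i-x$, expanding the squares gives
$$\ell(x)-v'=\frac\lambda2\|g\|^2+\frac1{2\lambda}\Big(\|x-y'\|^2-\sum_ip_i\|r_i\|^2\Big).\tag{15}$$

We use two published bounds for an $L$-smooth convex function $f$ with minimizer $u^*$. From a starting point $u_0$:

- $k$ steps of Nesterov's method give $f(u_k)-f(u^*)\le2L\|u_0-u^*\|^2/k^2$ [3].
- $k$ steps of OGM-G give $\|\nabla f(u_k)\|^2\le4L(f(u_0)-f(u^*))/k^2$ [20].

The local objective $f$ has $L=\beta+1/\lambda$ and is $(1/\lambda)$-strongly convex. So a cycle ends with $\lambda\|\nabla f\|$, and hence with the distance to the minimizer, at most one third of the starting distance. Let $u_i^*$ be the local minimizer and $\omega=3^{-Q}$. Then
$$\|y_i-u_i^*\|\le\|r_i\|\le\omega\|x-u_i^*\|.$$

Let $u^*$ be the corresponding minimizer with $F$ in place of $F_i$. Strong convexity and Assumption 2 give $\|u_i^*-u^*\|\le\lambda\delta$. With $X=\|x-u^*\|+\lambda\delta$, we get $\|r_i\|\le\omega X$ and $\|x-y'\|\ge(1-\omega)X-2\lambda\delta$. Since $\omega\le1/3$,
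$$\|r_i\|^2\le\tfrac12\|x-y'\|^2+18\omega^2\lambda^2\delta^2.$$
Now (15) implies (14), because $9\omega^2\lambda\delta^2\le\lambda\delta^2/n\le D^2/(\lambda n^3)$.

In this case $1\le\sqrt{\lambda\beta}\le\tau/(50Q)$. The probe therefore uses at most $12Q\sqrt{\lambda\beta}+1\le\lfloor\tau/2\rfloor$ queries. Thus two probes fit in one interval. In both cases, the choice of $\lambda$ gives
$$\lambda\ge\frac1\beta,\qquad\frac{D^2}{\lambda n^2}\le\frac{2500Q^2\beta D^2}{n^2\tau^2}+\min\Big\{\frac{\beta D^2}{n^2},\frac{\delta D}n\Big\}.\tag{16}$$

### C.2 One Run of Algorithm 1

Normalize $\lambda=1$ and suppose that the input $z_s$ is within $D$ of $x^*$. We prove that the returned value satisfies
$$v-F^*\le600D^2/n^2.\tag{17}$$
If some probe has $g=0$, then (14) gives $v'\le F^*+D^2/n^3$. Moreover, $v$ never increases. So we may assume that $g\ne0$ and $v\ge F^*$ throughout.

*Step 1: growth of $A$.* Put $\zeta=\sqrt{1+4A}=2a-1$. A stage changes $\zeta$ to $\zeta'$, where $\zeta'^2=\zeta^2+b(\zeta+1)/2$. Hence $\zeta'\le\zeta+b/2$, and $a\le\zeta\le n$ throughout. Also,
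$$\zeta'-\zeta+\tfrac b8\ln(\zeta'/\zeta)\ge\tfrac b4.$$
By monotonicity, it suffices to check this when $\zeta'^2=\zeta^2+b\zeta/2$. With $q=\zeta'/\zeta$, we then have $\zeta'-\zeta=b/(2(q+1))$ and $\ln q\ge2(q-1)/(q+1)$, which give the claim.

Summing over the stages gives $\zeta-1\ge n/8-\frac b4(1+\frac12\ln n)$. Since $b=O(\sqrt n\ln n)$, this is at least $n/10$ for $n\ge n_0$. After all stages, therefore, $A\ge n^2/400$.

*Step 2: accepted probes raise the scores.* Write $\theta_j=a_j/a$ and $\Gamma=a^2\|g\|^2/2$, and let $\mathbb E_w$ denote averaging with weights $w_j$. In this step, $v$ is the value after line 3.

The old point $y$ satisfies $\ell(y)-v\le\Delta$. Multiply the last inequality of (14) by $a^2=A+a$. This gives $\Pi+a\,\mathbb E_w[\ell(z_j)-v]\ge\Gamma$. Substituting (4),
$$\Gamma(\mathbb E_w\theta-1)\ge\Pi(\mathbb E_w\theta^{-1}-1)+(D^2/n)\,\mathbb E_w\theta^{-1}.\tag{18}$$

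We claim that $\mathbb E_w\min\{\theta,\Theta\}\ge1$ at every accepted probe. If $\mathbb E_w\theta^{-1}\le1$, this follows from $\min\{\theta,\Theta\}\ge2-\theta^{-1}$.

Otherwise, (18) gives $\mathbb E_w\theta\ge1+D^2/(n\Gamma)$. Acceptance means $\theta_{\max}^2\Gamma\le8D^2$, so
$$\mathbb E_w\theta\ge1+\theta_{\max}^2/(8n)\ge\max\{1,\theta_{\max}/\Theta\}.$$
The claim follows from $\min\{\theta,\Theta\}\ge\theta\min\{1,\Theta/\theta_{\max}\}$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, each accepted probe multiplies $\sum_je^{-S_j/\Theta}$ by at most $e^{-1/(2\Theta)}$. Deletions only decrease this sum. At the end of a stage, every remaining index therefore has $S_j\ge b/2-\Theta\ln n\ge b/4$.

Let $A_j$ be the sum of $a_j$ over all accepted probes so far. Each stage adds at least $ab/4$ to $A_j$. Hence $A_j\ge A$ at all times for every remaining index.

*Step 3: the good index survives.* Define
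$$\Psi=A_s(v-F^*)+\tfrac12\|z_s-x^*\|^2.$$
Initially $\Psi\le D^2/2$. Since $F^*\ge\ell(x^*)=\ell(z_s)-\langle g,z_s-x^*\rangle$, accepting a probe would change $\Psi$ by at most
$$-A_s\Delta-a_s(\ell(z_s)-v)+\tfrac12a_s^2\|g\|^2\le\frac{a^2D^2}{n^3}+\frac{D^2}n\le\frac{2D^2}n.$$
A rejected probe cannot increase $\Psi$. At most $n/2$ probes are accepted, so $\Psi\le3D^2/2$ both before and after any proposed update.

Thus both $z_s$ and $z_s-a_sg$ are within $\sqrt3D$ of $x^*$, and $a_s\|g\|<4D$. Index $s$ is never deleted, and all stages finish. Finally, $v-F^*\le\Psi/A_s\le600D^2/n^2$, which is (17).

### C.3 The Whole Stream

Suppose $n\ge n_0$, so that $\bar m/8\le n\le\bar m$. Each copy of Algorithm 1 makes at most $n/2$ accepted and $n/2$ rejected probes. A block therefore takes at most $n$ intervals, and the last block finishes by interval $K/2+2n\le K$.

The state contains $n$ vectors $z_j$, at most $n$ buffered checkpoints, two current points $y$ and the best earlier point. This is at most $2n+3\le m$ vectors.

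Some copy receives the good checkpoint. Every returned pair satisfies $F(y)\le v+D^2/(2\lambda n^2)$. By (17), the error is at most $601D^2/(\lambda n^2)$.

In the other case, $\bar m=O(1)$, we use $n=1$, and one vector is stored. At the good checkpoint, (14) gives
$$v'\le F^*+D\|g\|-\tfrac\lambda2\|g\|^2+D^2/\lambda\le F^*+\tfrac32D^2/\lambda.$$
The error is then at most $2D^2/\lambda$.

In both cases, (16) gives the stated bound. If $\delta=0$, then $Q=1$. If $\delta\ge\beta D/\bar m$, use $\lambda\ge1/\beta$. □

## Appendix D: Proof of Theorem 4

The upper bounds are Theorem 3. If $K\ge6m$, release only orthogonal checkpoints of length $R/2$. Then $D_0=R/(256(T+2)\sqrt T)$, so Theorem 1 applies for large $R$.

If $K<6m$, release only zeros. Use the chain of Section 4.2, with $J=T+1$ in the shared layout or $J=K+1$ in the split layout, and set
$$F_i=\Phi_i+H(\xi_J-(J-1)\alpha).$$
Assumptions 1 and 2 hold as in Lemma 1. By (10) and $H(u)\ge c(u-3\alpha/4)$, the point $\alpha\sum_j(2J-j)e_j$ is a minimizer. Its norm is at most $D$, so Assumption 3 holds.

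The algorithm gains at most one coordinate per iteration in the shared layout, and one per interval in the split layout. Hence $\xi_J(\hat x)=0$, and (10) gives error at least $c\alpha(J-1/4)\ge\varepsilon$. By (6), one of the layouts has error at least $\mathcal E(K)/C$. Finally, $\bar m\ge K/6$ implies $\mathcal E(K)\ge\mathcal E(\bar m)/36$. □
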